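# A method of moments for two permutation mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two permutation mixtures of $n$ components, neither of which need be close to a product measure. The comparison depends on a *leverage* parameter $\delta$, which measures how much one observation can contribute to a linear statistic. For $\delta\le1$ and every fixed $L$, the squared Hellinger distance equals the sum of the squared norms of the first $L$ moment differences, truncated at one, up to factors depending only on $L$ and an additive error $O_L(n\delta^L)$. The order of this error cannot be improved. When $\delta\le n^{-\varepsilon}$ and the two mixtures have comparable marginals and covariances, we also prove a dichotomy. They are mutually contiguous if the first $\lceil1/\varepsilon\rceil$ moment differences stay bounded, and a symmetric polynomial of at most that degree separates them if these differences diverge. No constant depends on the sample space or on the $\chi^2$ capacity of the components.

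## 1 Introduction

Let $G$ and $G'$ be $d$-regular simple graphs on the same $k$ vertices, each with $n=kd/2$ edges, and let $\Delta$ count the edges that belong to exactly one of them. Every edge of a graph reports one of its two endpoints, chosen by an independent fair coin, and the reports are listed in uniformly random order. Write $\mathbb P$ and $\mathbb Q$ for the laws of this list under $G$ and $G'$. How large must $\Delta$ be for the list to reveal the graph?

Both laws have uniform marginals, yet their KL and $\chi^2$ divergences are infinite as soon as $G\ne G'$. Suppose that both graphs have second adjacency eigenvalue at most $d/2$, and that $d\ge\max\{4,k^\varepsilon\}$. Our results then give

$$H^2(\mathbb P,\mathbb Q)\asymp_\varepsilon\min\Big\{1,\frac{\Delta}{d^2}\Big\}.\tag{1}$$

As $k\to\infty$, the two laws are mutually contiguous exactly when $\Delta=O(d^2)$.

In general, let $P_1,\dots,P_n,Q_1,\dots,Q_n$ be probability measures on a space $\mathcal X$, called the *components*. We study the two permutation mixtures

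$$\mathbb P=\mathbb E_{\pi\sim\mathrm{Unif}(S_n)}\Big[\bigotimes_{i=1}^nP_{\pi(i)}\Big],\qquad \mathbb Q=\mathbb E_{\pi\sim\mathrm{Unif}(S_n)}\Big[\bigotimes_{i=1}^nQ_{\pi(i)}\Big].$$

Their distance matters in several areas.

**Geometry of high-dimensional mixtures.** Han and Niles-Weed [HNW26a] treat the case in which $\mathbb Q$ is the i.i.d. approximation of $\mathbb P$. Han's lecture on that work [Han24] closes by asking for a method of moments for *two* high-dimensional mixtures. We give one for permutation mixtures of polynomially small leverage.

**Compound decisions and shuffled data.** The distance between $\mathbb P$ and $\mathbb Q$ determines how well two multisets of parameters can be told apart from unlabeled observations. It also determines how well two datasets can be told apart after local randomization and shuffling.

**Low-degree tests.** Testing $\mathbb P$ against $\mathbb Q$ is a planted-versus-planted problem. Moment calculations for such problems usually constrain only polynomial tests, and one would like to know when they constrain all tests.

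Put $\overline P=\frac1n\sum_iP_i$, $\overline Q=\frac1n\sum_iQ_i$ and $\rho=\frac12(\overline P+\overline Q)$, and write $Rf=\int f\,dR$. Let $\mathcal F$ be the space of simple functions with $\rho f=0$, identified $\rho$-a.e.

**Definition 1.1.** We associate the following quantities with the pair $(\mathbb P,\mathbb Q)$.

1. The *variance forms* are $\Sigma_P(f)=\sum_i\mathrm{Var}_{P_i}f$, $\Sigma_Q(f)=\sum_i\mathrm{Var}_{Q_i}f$ and $\Sigma=\frac12(\Sigma_P+\Sigma_Q)$.
2. The *leverage* $\delta$ is the least number such that $R(f^2)\le\delta\,\Sigma(f)$ for all components $R$ and all $f\in\mathcal F$. Replacing $R(f^2)$ by $(Rf)^2$ defines $\delta_0\le\delta$.
3. The *moment differences* are the multilinear forms $m_\ell=\sum_iQ_i^{\otimes\ell}-\sum_iP_i^{\otimes\ell}$ on $\mathcal F$. When $\delta_0<\infty$, we give $\mathcal F$ the norm $\Sigma^{1/2}$, give tensors the Hilbert–Schmidt norm, and set
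$$\Phi_L=\sum_{\ell=1}^L\|m_\ell\|^2.$$

These norms are explicit. List the components as $R_1,\dots,R_{2n}$, with signs $s_a=-1$ for the $P_i$ and $s_a=1$ for the $Q_i$. Let $A_{ab}=\frac1{2n}\big(\int\frac{dR_a\,dR_b}{d\rho}-1\big)$ be their centered overlap matrix. Then

$$\|m_\ell\|^2=\sum_{a,b}s_as_b(\Gamma_{ab})^\ell,\qquad\Gamma=2A(I-A)^{-1}.\tag{2}$$

**Theorem 1.2.** For every integer $L\ge1$ there is a constant $C_L$ such that, whenever $\delta\le1$,

$$C_L^{-1}\min\{1,\Phi_L\}\le H^2(\mathbb P,\mathbb Q)\le C_L\big(\Phi_L+n\delta^L\big).$$

The lower bound needs only $\delta_0\le1$.

If $\delta\le n^{-\varepsilon}$, the remainder falls below any prescribed power of $1/n$ once $L$ is a large enough constant. Finitely many moments then determine the Hellinger distance, instance by instance, down to that scale. Section 6 shows that the remainder has the optimal order for every $L$.

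The second theorem is an analogue of the Feldman–Hájek dichotomy for Gaussian measures. It uses the comparability condition

$$\kappa^{-1}\overline P\le\overline Q\le\kappa\overline P,\qquad\kappa^{-1}\Sigma_P\le\Sigma_Q\le\kappa\Sigma_P.\tag{3}$$

**Theorem 1.3.** Fix $\varepsilon\in(0,1]$, $\kappa\ge1$ and an integer $L\ge1/\varepsilon$. Consider a sequence of pairs, on arbitrary spaces, with $n\to\infty$, $\delta\le n^{-\varepsilon}$ and (3).

1. If $\Phi_L$ is bounded, then $\mathbb P$ and $\mathbb Q$ are mutually contiguous.
2. If $\Phi_L\to\infty$, then thresholding a symmetric polynomial of degree at most $L$ distinguishes them with vanishing error probabilities.

Under these hypotheses, therefore, if any test has vanishing errors, so does a test of degree at most $\lceil1/\varepsilon\rceil$.

**Corollary 1.4.** The following hold for specific families.

1. *Bounded likelihood ratios.* If $R\le\mathsf DR'$ for all components $R,R'$, then $\delta\le4\mathsf D/n$. The leverage is thus polynomially small up to $\mathsf D=n^{1-\varepsilon}$.
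2. *Finite alphabets.* Suppose that the covariance matrix of the histogram under $\mathbb P$ is at least $\sigma^2I$ on vectors summing to zero. Then $\delta\le4/\sigma^2$, whatever the alphabet size.
3. *Gaussian location families.* For each integer $K\ge1$ there are $c_K,C_K>0$ with the following property. If $n\ge2$ and all components are $\mathcal N(\theta,I)$, in any dimension, with $\|\theta\|^2\le c_K\log n$, then
$$C_K^{-1}\min\{1,\Phi_{2K+2}\}\le H^2(\mathbb P,\mathbb Q)\le C_K(\Phi_{2K+2}+n^{-K}).$$

### 1.1 Notation

We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2\,\mathsf{TV}(P,Q)$ and $\mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. A *polynomial of degree at most $\ell$* on $\mathcal X^n$ is a sum of functions that each depend on at most $\ell$ coordinates.

A symmetric function has the same law under $\mathbb P$ as under $P_1\otimes\dots\otimes P_n$. The norms $\|F\|_p$, the Hoeffding decomposition $F=\sum_SF_S$ and its truncation $F_{\le\ell}=\sum_{|S|\le\ell}F_S$ refer to this product measure.

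In proving the theorems we may assume that $\mathcal X$ is finite, $|\mathcal X|\ge2$ and $\rho>0$. Indeed, passing to a finite partition of $\mathcal X$ restricts $\mathcal F$ to a subspace. This preserves (3) and does not increase $\delta$, $\delta_0$ or $\|m_\ell\|$. Fine partitions approximate $\|m_\ell\|$, $H^2$ and any given event arbitrarily well.

Since $\Sigma(f)\le n\rho(f^2)\le n\delta\,\Sigma(f)$, we have $\delta\ge1/n$. Evaluating $m_1$ at $(\overline Q-\overline P)/\rho$ gives

$$n\sum_x\frac{(\overline P(x)-\overline Q(x))^2}{\rho(x)}\le\|m_1\|^2.\tag{4}$$

### 1.2 Proof techniques

A centered expansion shows that $\Phi_L$ measures the power of symmetric polynomials of degree $L$, which gives the lower bound. For the upper bound we do not sum such an expansion over all degrees. We proceed in three steps.

First, the conditional law of one observation given the others is a bounded-degree polynomial, up to an error $n^{-K}$. This follows from an identity that exchanges two labels in the Hoeffding decomposition of a symmetric function.

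Second, these conditional laws determine the discrete gradient of $\log(d\mathbb Q/d\mathbb P)$. Summation by parts bounds its energy by the power of bounded-degree tests.

Third, an energy bound shows that the log-likelihood ratio is concentrated, but does not say where. We locate it by deforming both mixtures continuously to $\rho^{\otimes n}$.

### 1.3 Related work

The comparison with the i.i.d. law in [HNW26a] was sharpened in [LH25, HNW26b]. The paper [HNW26a] also bounds the distance between two mixtures that differ in one component, with a factor exponential in the $\chi^2$ capacity. Shvets [Shv26] obtains precise asymptotics for neighboring shuffled histograms on a fixed alphabet.

On a finite alphabet, the histogram of a permutation mixture is a Poisson multinomial vector. Moment-matching upper bounds for these laws were obtained in [DKT15], using an expansion of Roos [Roo02], and in [DKS16, DDKT16]. Their requirements deteriorate with the alphabet size. Two-sided moment bounds are known for certain Gaussian mixtures whose entire mean vector is bounded relative to the noise [BNR20, DWYZ23]. In our setting each of the $n$ coordinates may carry a constant amount of signal.

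Low-degree bounds for planted models were developed in [SW22, SW25], and for two planted laws in [SGSW26]. Our use of labeled variables resembles the latent-variable expansions there. Hsieh et al. [HKK+26] deduce statistical indistinguishability from a low-degree bound for a noisy exchangeable binary law against a product law.

Several tools are borrowed. The basis in Section 3 is a system of Appell polynomials, playing the role of the centered basis of [HNW26a]. The moment estimate in Lemma 4.2 is of the type found in [GLZ00, KLLM24]. The summation by parts in Section 5 is a discrete form of score matching [Hyv05].

### 1.4 Organization

Section 2 tests earlier methods on the graph example. Section 3 proves the lower bounds. Section 4 approximates the conditional laws, and Section 5 proves the upper bound and contiguity. Section 6 discusses tightness. The appendix proves (1), (2) and Corollary 1.4.

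## 2 Failure of existing approaches

Consider the graph example under the assumptions of (1).

**Reduction to a product measure.** As $k\to\infty$, both $\mathbb P$ and $\mathbb Q$ become singular with respect to their common i.i.d. approximation (see the appendix). A triangle inequality through that law gives nothing.

**Coupling.** Coupling the reports of the common edges reduces the problem to the other $\Delta$ edges. If $\{ab,cd\}$ is replaced by $\{ad,cb\}$, the resulting bound is a constant, whereas the true squared distance has order $d^{-2}$.

**Moments and cumulants in $L^2$.** Take $uv\in G\setminus G'$. Both $u$ and $v$ can be reported $d$ times under $G'$, but not under $G$. Hence $\chi^2(\mathbb Q\|\mathbb P)=\infty$, and every series that bounds it diverges.

**Normal approximation.** The total variation central limit theorems of [VV11, DKS16, DDKT16] need the least nonzero covariance eigenvalue to exceed the alphabet size. Here it is at most $d/2<k$.

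## 3 Lower bound via a centered basis expansion

Constants in this section depend only on the degree $L$, unless stated otherwise.

### 3.1 The basis

Expand as a formal power series in $f\in\mathcal F$:

$$\prod_{i=1}^n\frac{1+f(x_i)}{1+P_if}=\sum_{\ell\ge0}W_\ell(f^{\otimes\ell})(x).\tag{5}$$

This defines a linear map $W_\ell=W_\ell^P$ from symmetric tensors in $\mathcal F^{\otimes\ell}$ to symmetric polynomials of degree at most $\ell$. The elementary symmetric polynomials $e_\ell(f(x_1),\dots,f(x_n))$ with $\ell\le L$ span all symmetric polynomials of degree at most $L$. Multiplying (5) by its denominator shows that the ranges of $W_0,\dots,W_L$ do too.

For $|S|=s$ and a symmetric $T\in\mathcal F^{\otimes s}$, let $\mathcal C_ST$ denote $T$ as a function of $(x_i)_{i\in S}$, centered in each $x_i$ under $P_i$. Each factor in (5) equals $1+\frac{f(x_i)-P_if}{1+P_if}$. Therefore, for $s\le\ell$,

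$$(W_\ell T)_S=(-1)^{\ell-s}\sum_{\substack{j_1\le\dots\le j_{\ell-s}\\ j_1,\dots,j_{\ell-s}\in S}}\mathcal C_S\big[T(\,\cdot\,,P_{j_1},\dots,P_{j_{\ell-s}})\big].\tag{6}$$

A measure in an argument denotes integration. In particular, $\mathbb E_{\mathbb P}W_\ell T=0$ for $\ell\ge1$. We write $I_\ell T=\sum_{|S|=\ell}\mathcal C_ST$ for the top-degree part.

Call the list $(P_i)$ *$\eta$-regular* if each $P_i$ has full support and $P_i(f^2)\le\eta\,\Sigma_P(f)$ on $\mathcal F$.

**Lemma 3.1.** Let $\ell\le L$.

1. If a Euclidean norm on $\mathcal F$ satisfies $\Sigma_P(f)\le2\|f\|^2$ and $|P_if|\le\|f\|$ for all $i$, then $\|W_\ell T\|_2\le C\|T\|$.
2. If $(P_i)$ is $\eta$-regular with $\eta\le1$, then in the norm $\Sigma_P^{1/2}$,
$$\|W_\ell T-I_\ell T\|_2\le C\sqrt\eta\,\|T\|,\qquad\Big\|\sum_{\ell\le L}W_\ell T_\ell\Big\|_2^2=(1+O(\sqrt\eta))\sum_{\ell\le L}\frac{\|T_\ell\|^2}{\ell!}.$$

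*Proof.* Suppose that $(P_jf)^2\le\eta\|f\|^2$ for all $j$, taking $\eta=1$ in part 1. Consider the quadratic form that uses $\mathrm{Var}_{P_i}$, $i\in S$, on $s$ tensor factors and $\|\cdot\|^2$ on the others. Each summand in (6) has second moment at most $\eta^{\ell-s}$ times this form evaluated at $T$. Summing over $S$ gives

$$\sum_{|S|=s}\|(W_\ell T)_S\|_2^2\le C\eta^{\ell-s}\|T\|^2.$$

This proves part 1 and the first claim of part 2.

Next, $\ell!\,\|I_\ell T\|_2^2$ is the sum of $(\mathrm{Var}_{P_{i_1}}\otimes\dots\otimes\mathrm{Var}_{P_{i_\ell}})(T)$ over distinct indices. The sum over all indices is $\|T\|^2$. Terms in which two specified indices agree contribute at most $\eta\|T\|^2$. The last claim follows because the $I_\ell T_\ell$ are orthogonal. ∎

### 3.2 Change of measure

Define symmetric forms $g_j$, with $g_0=1$, by

$$\sum_{j\ge0}g_j(f^{\otimes j})=\prod_i\frac{1+Q_if}{1+P_if}=\exp\Big(\sum_{\ell\ge1}\frac{(-1)^{\ell-1}}{\ell}m_\ell(f^{\otimes\ell})\Big).$$

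For $j\ge1$, $g_j$ is a polynomial without constant term in $m_1,\dots,m_j$, under the symmetrized tensor product. Conversely, $m_j$ is such a polynomial in $g_1,\dots,g_j$. Comparing (5) for the two lists gives

$$W^P_\ell T=\sum_{j=0}^\ell W^Q_{\ell-j}(g_j\cdot T),\tag{7}$$

where $g_j\cdot T$ is the contraction in $j$ factors. Its norm is at most $\|g_j\|\|T\|$.

*Proof of the lower bound in Theorem 1.2 and of Theorem 1.3(2).* Use the norm $\Sigma^{1/2}$. For $1\le\ell\le L$, choose a unit symmetric tensor $T$ with $g_\ell(T)=\|g_\ell\|$, and set $U=W_\ell^PT$. By (7) and Lemma 3.1(1),

$$\mathbb E_{\mathbb P}U=0,\qquad\mathbb E_{\mathbb Q}U=\|g_\ell\|,\qquad\mathrm{Var}_{\mathbb P}U+\mathrm{Var}_{\mathbb Q}U\le C\sum_{j<\ell}\|g_j\|^2.$$

By Cauchy–Schwarz, $(\mathbb E_{\mathbb Q}U-\mathbb E_{\mathbb P}U)^2\le2H^2(\mathbb P,\mathbb Q)(\mathbb E_{\mathbb P}U^2+\mathbb E_{\mathbb Q}U^2)$.

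Let $M=\max_{1\le j\le L}\|g_j\|^{1/j}$. If $M\le1$, we obtain $H^2\ge c\max_{1\le\ell\le L}\|g_\ell\|^2\ge c'\Phi_L$. If $M>1$, take an $\ell$ attaining the maximum. The means differ by $M^\ell$ and the variances are $O(M^{2\ell-2})$, so $H^2\ge c$. Thresholding $U$ at $M^\ell/2$ has error probabilities $O(M^{-2})$. Finally, $\Phi_L\to\infty$ forces $M\to\infty$. ∎

**Lemma 3.2.** Let both lists be $\eta$-regular, with $\eta$ small enough in terms of $L$. Let $U$ be a symmetric polynomial of degree at most $L$.

1. If $\kappa^{-1}\Sigma_P\le\Sigma_Q\le\kappa\Sigma_P$ and $\Phi_L\le\kappa$, then with $C=C(L,\kappa)$,
$$(\mathbb E_{\mathbb Q}U-\mathbb E_{\mathbb P}U)^2\le C\Phi_L\,\mathbb E_{\mathbb P}U^2,\qquad C^{-1}\mathbb E_{\mathbb P}U^2\le\mathbb E_{\mathbb Q}U^2\le C\,\mathbb E_{\mathbb P}U^2.$$
2. If the lists differ in one component, then $|\mathbb E_{\mathbb Q}U^2-\mathbb E_{\mathbb P}U^2|\le C\sqrt\eta\,\mathbb E_{\mathbb P}U^2$.

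*Proof.* Write $U=\sum_\ell W^P_\ell T_\ell$. By (7), $U=\sum_\ell W^Q_\ell T'_\ell$ with $T'_\ell=T_\ell+\sum_{j\ge1}g_j\cdot T_{\ell+j}$. Hence

$$\sum_\ell\|T'_\ell-T_\ell\|^2\le C\Phi_L\sum_\ell\|T_\ell\|^2.$$

The two means are $T_0$ and $T_0'$, so part 1 follows from Lemma 3.1(2). In part 2 we have $\Sigma_Q=(1+O(\eta))\Sigma_P$ and $\Phi_L=O(\eta)$, and the same lemma applies. ∎

Neither lemma uses that $\rho$ is the average of the components. We may therefore delete components while keeping $\rho$ and $\mathcal F$ fixed.

## 4 Polynomial approximation via label exchange

This section concerns one list $(P_i)$. We assume that it is $\eta$-regular with $\eta=n^{-\varepsilon}$, $\varepsilon\in(0,1]$, and that $P_j\le n^\gamma P_i$ for all $i,j$. Constants may depend on $\varepsilon,\gamma$ and on the fixed parameters in each statement, and $n$ exceeds such a constant. The norm on $\mathcal F$ is $\Sigma_P^{1/2}$.

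### 4.1 Removing the labels

Give $[n]\times\mathcal X$ the measure $\omega(i,x)=P_i(x)$. Let $\mathcal K\subset L^2(\omega)$ consist of the functions $h$ with $P_ih(i,\cdot)=0$ for all $i$. The map

$$\iota:\mathcal F\to\mathcal K,\qquad(\iota f)(i,x)=f(x)-P_if,$$

is an isometry. Let $\tau$ be its adjoint, so that $\Pi=\iota\tau$ is an orthogonal projection.

For a function $F$ on $\mathcal X^n$, define a symmetric tensor $F^{(s)}\in\mathcal K^{\otimes s}$ as follows. If $i_1,\dots,i_s$ are distinct, its value at $((i_1,y_1),\dots,(i_s,y_s))$ is $F_{\{i_1,\dots,i_s\}}$ evaluated at $x_{i_1}=y_1,\dots,x_{i_s}=y_s$. Otherwise its value is zero. For a polynomial $F$, put

$$\Theta F=\sum_sW_s\big(\tau^{\otimes s}F^{(s)}\big).$$

The operator $\Theta$ produces symmetric polynomials and does not raise the degree. By Lemma 3.1 it is bounded in $L^2$ on polynomials of any fixed degree.

**Lemma 4.1.** Let $M=1+\lceil(\gamma+1)/\varepsilon\rceil$ and fix $\ell$. Every symmetric function $F$ satisfies

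$$\|F_{\le\ell}-\Theta F_{\le\ell}\|_2\le C\sqrt\eta\,\|F_{\le\ell+M}\|_2.$$

*Proof.* Regard $F$ as a symmetric multilinear function of $n$ signed measures, and let $\mathsf e_x$ be the point mass at $x$. For $|S|=s$, define a symmetric tensor $T_S\in\mathcal F^{\otimes s}$ by

$$T_S(y_1,\dots,y_s)=F\big(\mathsf e_{y_1}-\rho,\dots,\mathsf e_{y_s}-\rho,(P_j)_{j\notin S}\big).$$

Then $F_S=\mathcal C_ST_S$. For distinct $i,k\notin J$, symmetry of $F$ gives the exchange identity

$$T_{J\cup k}-T_{J\cup i}=T_{J\cup\{i,k\}}(\,\cdot\,,P_i-P_k).$$

For a symmetric tensor $T$, let $\|T\|_J$ be the seminorm that uses $\mathrm{Var}_{P_j}$, $j\in J$, on $|J|$ factors and $\Sigma_P$ on any remaining factor. Thus $\|T_S\|_S=\|F_S\|_2$, and the exchange identity yields

$$\|T_{J\cup k}-T_{J\cup i}\|_{J\cup i}\le2\sqrt\eta\,\|T_{J\cup\{i,k\}}\|_{J\cup i}.\tag{8}$$

Set

$$\alpha_s=\sum_{|S|=s}\|F_S\|_2^2,\qquad\beta_s=\sum_{|J|=s-1}\max_{k\notin J}\|T_{J\cup k}\|_J^2.$$

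In $\|T_{J\cup k}\|_J^2$, expand the last factor as $\Sigma_P=\sum_i\mathrm{Var}_{P_i}$. The indices $i\in J$ contribute a fraction at most $(s-1)\eta\le\frac12$ of the total. Applying (8) to the indices $i\notin J\cup k$ gives

$$\beta_s\le4s\,\alpha_s+16s\,\eta\,\beta_{s+1}.$$

Since $\Sigma_P\le n^{\gamma+1}\mathrm{Var}_{P_k}$, we also have $\beta_s\le s\,n^{\gamma+1}\alpha_s$. Apply the recursion $M-1$ times and then this crude bound. Because $\eta^{M-1}n^{\gamma+1}\le1$,

$$\beta_s\le C(\alpha_s+\dots+\alpha_{s+M-1}).\tag{9}$$

Now fix $1\le s\le\ell$ and let $h=F^{(s)}$. For each $J$ of size $s-1$, choose $k(J)\notin J$. Define a tensor $h'$ whose block with indices $(i,j_2,\dots,j_s)$ is $T_{J\cup k(J)}$, centered under $P_i,P_{j_2},\dots,P_{j_s}$, where $J=\{j_2,\dots,j_s\}$. The block is zero if two of the $j$'s agree. By construction, $h'\in\iota(\mathcal F)\otimes\mathcal K^{\otimes(s-1)}$.

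Using (8) for $i\notin J$, and regularity for $i\in J$, we get

$$\|h-h'\|^2\le C\eta(\beta_{s+1}+\beta_s).$$

So applying $\Pi$ to the first factor moves $h$ by at most $C\sqrt{\eta(\beta_s+\beta_{s+1})}$. By symmetry the same holds for each factor. Together with (9), this gives

$$\|h-\Pi^{\otimes s}h\|\le C\sqrt\eta\,\|F_{\le s+M}\|_2.$$

For $T=\tau^{\otimes s}h$, the blocks of $\Pi^{\otimes s}h$ with distinct indices are the $\mathcal C_ST$. Hence the same bound holds for $\|\sum_{|S|=s}F_S-I_sT\|_2$. Since $\|T\|^2\le s!\,\alpha_s$, Lemma 3.1(2) lets us replace $I_sT$ by $W_sT$. Summing over $s$ completes the proof. ∎

Rare symbols prevent a general hypercontractive inequality for polynomials. The following substitute is enough.

**Lemma 4.2.** For fixed $j,\ell,p$ and every function $F$, we have $\|\Theta^jF_{\le\ell}\|_p\le C\|F\|_\infty$.

*Proof.* For a tensor $h$ with factors $\mathcal K$ or $\mathcal F$, let $\|h\|_*$ be the largest Hilbert norm obtained by fixing the values of some, none or all of its arguments. We bound this norm initially, show that $\Theta$ preserves the bound, and then deduce moment bounds.

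*Initial bound.* Fix some arguments of $F^{(s)}$, with index set $J$. What remains is a Hoeffding tensor of the function $\prod_{i\in J}(I-\mathbb E_i)F$ with $x_J$ fixed. That function is bounded by $2^{|J|}\|F\|_\infty$. Hence $\|F^{(s)}\|_*\le C\|F\|_\infty$.

*Stability under $\Theta$.* Testing the definition of the adjoint against the centered indicator of $x$ gives

$$(\tau h)(x)=\sum_i\frac{P_i(x)}{n\overline P(x)}\big(h(i,x)+P_i(\tau h)\big).$$

The weights sum to one, and $h\mapsto P_i(\tau h)$ has norm at most $\sqrt\eta\le1$. Since $\tau$ is also a contraction, applying it to one factor at most doubles $\|\cdot\|_*$. The same is true of $\iota$.

By (6), each value of $(W_rT)^{(s)}$ is at most $C$ times the norm of $(\iota^{\otimes s}\otimes\mathrm{id})T$ with its first $s$ arguments fixed at the same point. Thus $\|(W_rT)^{(s)}\|_*\le C\|T\|_*$. It follows that every Hoeffding tensor $h$ of $\Theta^jF_{\le\ell}$ has $\|h\|_*\le C\|F\|_\infty$.

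*Moments.* Take $p$ even, and expand the $p$-th moment of $\sum_{i_1,\dots,i_s}h((i_1,X_{i_1}),\dots,(i_s,X_{i_s}))$. Partition the $ps$ arguments according to equality of their indices. A partition contributes zero if it has a singleton block, or if a block contains two arguments of one copy of $h$. Any other partition contributes at most the integral of the product of the $p$ copies of $|h|$, with one $\omega$-variable per block.

Integrate the blocks in increasing order of size, using Hölder's inequality with exponent equal to the block size. This bounds the integral by a product of $p$ iterated norms of $h$. Each has exponents $2\le q_1\le\dots\le q_s$, listed from the innermost.

The logarithm of an iterated norm is convex in $(1/q_1,\dots,1/q_s)$, again by Hölder. This vector is a convex combination of vectors $(\frac12,\dots,\frac12,0,\dots,0)$, and the corresponding norms are at most $\|h\|_*$. The moment is therefore at most $C\|h\|_*^p$. ∎

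### 4.2 Leave-one-out likelihood ratios

Let $\mathbb P^{-i}$ be the permutation mixture of $(P_j)_{j\ne i}$. Put $\mathbb P'=\mathbb P^{-n}$ and $r_i=d\mathbb P^{-i}/d\mathbb P'$.

**Proposition 4.3.** For every $K\ge1$ and even $p$, there are $D=D(\varepsilon,\gamma,K,p)$ and symmetric polynomials $\tilde r_i$ of degree at most $D$ such that

$$\|r_i-\tilde r_i\|_{L^p(\mathbb P')}\le Cn^{-K},\qquad\|r_i-1\|_{L^p(\mathbb P')}\le C\sqrt\eta.$$

*Proof.* We work with the list $(P_j)_{j<n}$. It is $2\eta$-regular, so the preceding lemmas hold for it with different constants. Since $r_n=1$, fix $i<n$ and write $r=r_i$. The function $r$ is the conditional expectation of $h=P_n(X_i)/P_i(X_i)$ given the unordered sample. Both $r$ and $h$ are bounded by $n^\gamma$.

Fix an integer $k$ and let $D=1+kM$. Let $U$ be the orthogonal projection of $r$ onto the symmetric polynomials of degree at most $D$, and let $F=r-U$. For $\ell\le D$, the polynomial $\Theta F_{\le\ell}$ is orthogonal to $F$, and hence to $F_{\le\ell}$. Lemma 4.1 gives $\|F_{\le\ell}\|_2\le C\sqrt\eta\,\|F_{\le\ell+M}\|_2$. Iterating $k$ times,

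$$\|F\|_2^2=\mathbb E[Fr]=\mathbb E[F_{\le1}h]\le Cn^\gamma\eta^{k/2}\|F\|_2.$$

Define $\tilde r=r_{\le D}-(I-\Theta)^kr_{\le D}$. It lies in the range of $\Theta$, so it is symmetric. Moreover,

$$r-\tilde r=(F-F_{\le D})+(I-\Theta)^kF_{\le D}+(I-\Theta)^kU.$$

The first two terms have $L^2$ norm $O(\|F\|_2)$. By Lemma 4.1, $I-\Theta$ has norm $O(\sqrt\eta)$ on symmetric polynomials of degree at most $D$. Hence $\|r-\tilde r\|_2\le Cn^\gamma\eta^{k/2}$.

Lemma 4.2 gives $\|r-\tilde r\|_{2p}\le Cn^\gamma$. The inequality $\|v\|_p^p\le\|v\|_2\|v\|_{2p}^{p-1}$ then yields $\|r-\tilde r\|_p\le Cn^\gamma\eta^{k/(2p)}$. Taking $k$ large proves the first claim.

For the second, Lemma 3.2(2) and polarization show that $|\mathbb E[(r-1)VV']|\le C\sqrt\eta\,\|V\|_2\|V'\|_2$ for symmetric polynomials of bounded degree. With $u=\tilde r-1$, take $V=u^{p/2-1}$ and $V'=u^{p/2}$. Then

$$\|u\|_p^p=\mathbb E[(r-1)u^{p-1}]+\mathbb E[(\tilde r-r)u^{p-1}]\le C(\sqrt\eta+n^{-K})\|u\|_p^{p-1}.$$

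Since $n^{-K}\le\sqrt\eta$, the claim follows. ∎

## 5 Upper bound via conditional distributions

### 5.1 Energy of the log-likelihood ratio

Let $Z=\log(d\mathbb Q/d\mathbb P)$. For $K\ge1$, put $a=2K\log n$, and let $Y$ be $Z$ clipped to $[-a,a]$.

**Proposition 5.1.** Given $\varepsilon,\gamma,K$, there is an integer $L^*$ with the following property for every $\kappa$. Suppose that $\delta\le n^{-\varepsilon}$, that (3) holds, that $\Phi_{L^*}\le\kappa$, and that $R\le n^\gamma R'$ for all components $R,R'$. Then for $n\ge n_0$,

$$\mathrm{Var}_{\mathbb P}Y+\mathrm{Ent}_{\mathbb P}(e^Y)\le C(\Phi_{L^*}+n^{-K}).$$

Here $C$ and $n_0$ depend only on $\varepsilon,\gamma,K,\kappa$.

*Proof.* **Step 1: approximate conditional densities.** Both lists are $n^{-\varepsilon/2}$-regular for large $n$. Put $\zeta=n^{-K-1}$. Apply Proposition 4.3 to each list, with $p=16$ and error $O(\zeta^3)$. The resulting degree $D$ does not depend on $\kappa$. Set $L^*=8D$.

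Write a sample as $(N,x)$ with $N\in\mathcal X^{n-1}$, and write $F_x(N)=F(N,x)$. Then

$$\mathbb P(N,x)=\frac1n\sum_i\mathbb P^{-i}(N)P_i(x)=\mathbb P'(N)\rho(x)p_x(N),\qquad p_x=\sum_i\frac{P_i(x)}{n\rho(x)}\,r_i.$$

The weights in $p_x$ sum to a number in $[1/\kappa,2]$. Define $\tilde p_x$ by using $\tilde r_i$ in place of $r_i$, and let

$$\Omega_P=\big\{N:\ |r_i-1|\le\tfrac12\text{ and }|r_i-\tilde r_i|\le\zeta\text{ for all }i\big\}.$$

The bound on $r_i-1$ holds for every fixed moment. Markov's inequality and a union bound therefore give $\mathbb P'(\Omega_P^c)=O(\zeta^{16})$. By Cauchy–Schwarz, $\mathbb P^{-i}(\Omega_P^c)=O(\zeta^8)$. On $\Omega_P$ we have $p_x\in[1/(2\kappa),3]$ and $|p_x-\tilde p_x|\le2\zeta$.

Define $\mathbb Q',q_x,\tilde q_x,\Omega_Q$ in the same way. Deleting the last components changes each $m_\ell$ by $O(1)$ in norm, so Lemma 3.2(1) applies to $\mathbb P'$ and $\mathbb Q'$. Applied to eighth powers, it shows that $\tilde p_x$ and $\tilde q_x$ are $O(1)$ in $L^{16}$ under both measures, uniformly in $x$.

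Set

$$w_{xy}=\tilde q_x\tilde p_y-\tilde q_y\tilde p_x,\qquad\nu(x,y)=\sum_iP_i(x)P_i(y),$$

$$\mathcal E_P=\sum_{x,y}\nu(x,y)\,\mathbb E_{\mathbb P'}w_{xy}^2,\qquad\mathcal E_Q=\sum_{x,y}\nu(x,y)\,\mathbb E_{\mathbb Q'}w_{xy}^2.$$

The measure $\nu$ is symmetric and has mass $n$. The polynomial $w_{xy}$ is antisymmetric in $x,y$ and is $O(1)$ in $L^8$ under both measures. By Lemma 3.2(1), $\mathcal E_P\asymp\mathcal E_Q$.

**Step 2: summation by parts.** Let $\Lambda$ be the symmetric polynomial of degree at most $L^*$ such that $\mathbb E_{\mathbb Q}U=\mathbb E_{\mathbb P}[(1+\Lambda)U]$ for all symmetric $U$ of degree at most $L^*$. Lemma 3.2(1) gives $\|\Lambda\|_2^2\le C\Phi_{L^*}$. By exchangeability, the identity also holds for nonsymmetric $U$. Apply it to

$$U(N,x)=\frac1{\rho(x)}\sum_y\nu(x,y)\,\tilde p_y(N)\,w_{xy}(N),$$

which has degree at most $3D+1$. On one side, replacing $q_x$ by $\tilde q_x$ and using antisymmetry gives

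$$\mathbb E_{\mathbb Q}U=\sum_{x,y}\nu(x,y)\,\mathbb E_{\mathbb Q'}[q_x\tilde p_yw_{xy}]=\tfrac12\mathcal E_Q+O(n\zeta).$$

On the other side,

$$\mathbb E_{\mathbb P}[(1+\Lambda)U]=\sum_{x,y}\nu(x,y)\,\mathbb E_{\mathbb P'}[(1+\Lambda_x)p_x\tilde p_yw_{xy}].$$

Here replace $\tilde p_y$ by $p_y\mathbf 1_{\Omega_P}$. The difference $e_y$ is $O(\zeta)$ in $L^8(\mathbb P')$. Since $\sum_y\nu(x,y)\le2n\rho(x)$, the replacement costs at most

$$\big(2n\,\mathbb E_{\mathbb P}(1+\Lambda)^2\big)^{1/2}\Big(\sum_{x,y}\nu(x,y)\,\mathbb E_{\mathbb P'}[p_xe_y^2w_{xy}^2]\Big)^{1/2}=O(n\zeta).$$

Using antisymmetry once more, we obtain

$$\mathcal E_Q=\sum_{x,y}\nu(x,y)\,\mathbb E_{\mathbb P'}\big[\mathbf 1_{\Omega_P}\,p_xp_y\,w_{xy}(\Lambda_x-\Lambda_y)\big]+O(n\zeta).\tag{10}$$

On $\Omega_P$ we have $\mathbb P'\le2\mathbb P^{-i}$ for every $i$. Therefore

$$\begin{aligned}\sum_{x,y}\nu(x,y)\,\mathbb E_{\mathbb P'}\big[\mathbf 1_{\Omega_P}(\Lambda_x-\Lambda_y)^2\big]&\le2\sum_{i,x,y}P_i(x)P_i(y)\,\mathbb E_{\mathbb P^{-i}}(\Lambda_x-\Lambda_y)^2\\&=4\sum_S|S|\,\|\Lambda_S\|_2^2\le C\Phi_{L^*}.\end{aligned}$$

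Cauchy–Schwarz in (10) gives $\mathcal E_Q\le C\sqrt{\mathcal E_P\Phi_{L^*}}+Cn^{-K}$. Since $\mathcal E_P\asymp\mathcal E_Q$,

$$\mathcal E_P+\mathcal E_Q\le C(\Phi_{L^*}+n^{-K}).\tag{11}$$

**Step 3: tensorization.** The function $Y$ is symmetric, so we may compute under $\bigotimes_iP_i$. Use the Efron–Stein inequality, subadditivity of entropy, and $\mathrm{Ent}(e^Y)\le\mathrm{Cov}(e^Y,Y)$ in each coordinate. They give

$$\mathrm{Var}_{\mathbb P}Y+\mathrm{Ent}_{\mathbb P}(e^Y)\le\sum_{i,x,y}P_i(x)P_i(y)\,\mathbb E_{\mathbb P^{-i}}\big[(1+e^{Y_x})(Y_x-Y_y)_+^2\big].$$

The integrand is at most $8a^2e^a$, so $\Omega_P^c$ contributes $O(na^2e^a\zeta^8)$. The integrand also vanishes unless $Z_x>-a$, in which case $\mathbb P(N,x)\le e^a\mathbb Q(N,x)$. So $\Omega_Q^c$ contributes $O(na^2e^{2a}\zeta^8)$. Both contributions are $O(n^{-K})$.

On $\Omega_P\cap\Omega_Q$,

$$|Y_x-Y_y|\le\Big|\log\frac{q_xp_y}{q_yp_x}\Big|\le C(|w_{xy}|+\zeta),\qquad\mathbb P^{-i}(N)(1+e^{Y_x})\le C\big(\mathbb P'(N)+\mathbb Q'(N)\big).$$

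This event contributes at most $C(\mathcal E_P+\mathcal E_Q+n\zeta^2)$. Now apply (11). ∎

### 5.2 A continuity argument

**Proposition 5.2.** Given $\varepsilon,K$, there is an integer $L^*$ with the following property for every $\kappa$. Suppose that $\delta\le n^{-\varepsilon}$, that (3) holds, and that $\Phi_{L^*}\le\kappa$. Then for $n\ge n_0$,

$$H^2(\mathbb P,\mathbb Q)\le C(\Phi_{L^*}+n^{-K}).$$

Moreover, for every event $E$ and $1\le u\le\log n$,

$$\mathbb Q(E)\le Ce^u\big(\mathbb P(E)+n^{-K}\big)+Cu^{-2}.$$

Here $C$ and $n_0$ depend only on $\varepsilon,K,\kappa$.

*Proof.* Replace each component $R$ by $R^t=(1-t)R+t\rho$, for $t_0\le t\le1$ and $t_0=n^{-K-1}$. The measure $\rho$ is unchanged, and

$$\Sigma_P^t(f)=(1-t)\Sigma_P(f)+tn\rho(f^2)+t(1-t)\sum_i(P_if)^2.$$

The last term lies between $0$ and $2tn\rho(f^2)$. Hence $\Sigma^t\ge\Sigma$, and (3) holds with $3\kappa$ in place of $\kappa$. Also $R^t(f^2)\le\delta\,\Sigma(f)$ and $m_\ell^t=(1-t)^\ell m_\ell$. So neither the leverage nor any $\|m_\ell\|$ increases. Finally, $t_0\rho\le R^t\le2n\rho$.

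Proposition 5.1 thus applies with $\gamma=K+3$, and also with the two lists exchanged. For some $V=C(\Phi_{L^*}+n^{-K})=O(1)$ and all $t\in[t_0,1]$,

$$\mathrm{Ent}_{\mathbb P^t}(e^Y)\le V,\qquad\mathrm{Var}_{\mathbb Q^t}Y\le V,$$

where $Y$ and $Z$ now refer to the pair at time $t$. Since $\mathbb E_{\mathbb P^t}e^Y\le2$ and $ye^y\ge-1/e$, the entropy bound implies

$$\mathbb E_{\mathbb Q^t}[Z\mathbf 1_{0\le Z\le a}]\le\mathbb E_{\mathbb P^t}[Y_+e^Y]\le V+2.\tag{12}$$

The function $v(t)=\mathbb E_{\mathbb Q^t}Y$ is continuous, and $v(1)=0$. Put $v_0=2V+5+\sqrt{2V}$, which is at most $a/2$ for large $n$. Suppose that $v(t)=v_0$ for some $t$. Chebyshev's inequality then puts $Y$ in $[2V+5,a)$ with $\mathbb Q^t$-probability at least $\frac12$, contradicting (12). Therefore $v(t_0)<v_0$, and

$$\mathbb Q^{t_0}(Z>v_0+u)\le V/u^2\qquad(0<u\le a/2).\tag{13}$$

This gives $\mathbb Q^{t_0}(E)\le e^{v_0+u}\mathbb P^{t_0}(E)+V/u^2$.

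For the Hellinger bound, let $b=1-\frac12H^2(\mathbb P^{t_0},\mathbb Q^{t_0})$. By (13) with $u=1$, we have $\mathbb E_{\mathbb P^{t_0}}e^Y\ge\mathbb Q^{t_0}(Z\le a)\ge1-V$. Also $\mathbb E_{\mathbb P^{t_0}}e^{Y/2}\le b+n^{-K}$. Jensen's inequality gives $\mathrm{Ent}(g^2)\ge\mathrm{Var}(g)$ for $g\ge0$, so

$$V\ge1-V-(b+n^{-K})^2.$$

Thus $H^2(\mathbb P^{t_0},\mathbb Q^{t_0})\le2(1-b^2)\le4V+6n^{-K}$.

Each mixture at time $t_0$ is within total variation $nt_0=n^{-K}$ of the original. Both claims follow. ∎

### 5.3 Higher moments

**Lemma 5.3.** For every $\ell$, we have $\|m_\ell\|\le\sqrt{n\delta^{\ell-1}}\,\big(2\ell+\sqrt\delta\,\|m_1\|\big)$.

*Proof.* Define

$$c_{ij}=\sum_x\frac{P_i(x)Q_j(x)}{n\max\{\overline P(x),\overline Q(x)\}}.$$

The row and column sums are at most one, and the total is $n(1-\mathsf{TV}(\overline P,\overline Q))$. Each component has norm at most $\sqrt\delta$ as a functional on $\mathcal F$. By (4),

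$$\Big\|m_\ell-\sum_{i,j}c_{ij}\big(Q_j^{\otimes\ell}-P_i^{\otimes\ell}\big)\Big\|\le2n\,\mathsf{TV}(\overline P,\overline Q)\,\delta^{\ell/2}\le\sqrt n\,\|m_1\|\,\delta^{\ell/2}.$$

Inside the sum defining $c_{ij}$, use $(Q_jf-P_if)^2\le2(f(x)-P_if)^2+2(f(x)-Q_jf)^2$. This gives $\sum_{i,j}c_{ij}(Q_jf-P_if)^2\le4\Sigma(f)$. By duality, for any Hilbert space vectors $T_{ij}$,

$$\Big\|\sum_{i,j}c_{ij}(Q_j-P_i)\otimes T_{ij}\Big\|^2\le4\sum_{i,j}c_{ij}\|T_{ij}\|^2.$$

Telescope $Q_j^{\otimes\ell}-P_i^{\otimes\ell}$ into $\ell$ terms of this form, each with $\|T_{ij}\|^2\le\delta^{\ell-1}$. ∎

*Proof of Theorem 1.3(1).* Take $K=1$ and the corresponding $L^*$ in Proposition 5.2. Since $n\delta^L\le1$, Lemma 5.3 shows that $\Phi_{L^*}$ is bounded. Enlarge $\kappa$ to exceed this bound. If $\mathbb P(E_n)\to0$, then $\limsup\mathbb Q(E_n)\le Cu^{-2}$ for every $u\ge1$, so $\mathbb Q(E_n)\to0$. The other direction follows by symmetry. ∎

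### 5.4 Proof of the upper bound in Theorem 1.2

It remains to remove condition (3). We may assume that $\Phi_L+n\delta^L$ is below a small constant depending on $L$, since otherwise the bound is trivial. Because $\delta\ge1/n$, we may also assume that $n$ is large. Then $3\delta\le3n^{-1/L}\le n^{-\varepsilon}$ for $\varepsilon=1/(2L)$.

Take $K=L$, so that $n^{-K}\le n\delta^L$, and let $L^*\ge2$ be given by Proposition 5.2. By Lemma 5.3,

$$\Phi_{L^*}\le\Phi_L+Cn\delta^L\le\tfrac1{100}.\tag{14}$$

**Comparable marginals.** Let $B=\{x:|\overline P(x)-\overline Q(x)|>\rho(x)/16\}$. By (4), $n\rho(B)\le256\|m_1\|^2$, so $\rho(B)\le1/32$ for large $n$. Replace each observation in $B$ by an independent draw from $\rho^\circ=\rho(\cdot\mid B^c)$. The new components are

$$R^\circ=R|_{B^c}+R(B)\rho^\circ,\tag{15}$$

and their average is $\rho^\circ$. Each mixture moves by at most $2n\rho(B)\le512\|m_1\|^2$ in total variation.

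Let $f$ be a function on $B^c$ with $\rho^\circ f=0$, and let $\hat f\in\mathcal F$ be its extension by zero. Then

$$R^\circ f=R\hat f,\qquad R^\circ(f^2)=R(\hat f^2)+R(B)\rho^\circ(f^2).$$

Hence $\Sigma^\circ(f)\ge\Sigma(\hat f)$, and no $\|m_\ell\|$ increases. The new leverage is at most $3\delta$, and the new marginals differ by at most $\rho^\circ/8$. Dropping the superscript, we may assume that $|\overline P-\overline Q|\le\rho/8$ and $\delta\le n^{-\varepsilon}$.

**Comparable variances.** Take $f\in\mathcal F$ with $\Sigma(f)=1$. Then

$$\Sigma_Q(f)-\Sigma_P(f)=n(\overline Q-\overline P)(f^2)-m_2(f,f).$$

Let $\psi=\min\{f^2,4\delta\}$. It is a $4\sqrt\delta$-Lipschitz function of $f$, so $\Sigma(\psi-\rho\psi)\le16\delta$. Therefore $|n(\overline Q-\overline P)\psi|\le4\sqrt\delta\,\|m_1\|$.

Every component satisfies $|Rf|\le\sqrt\delta$, so $0\le f^2-\psi\le4(f-Rf)^2$ pointwise. Integrating against $R$ and averaging over the components gives $n\rho(f^2-\psi)\le4$. By (14),

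$$|\Sigma_Q(f)-\Sigma_P(f)|\le4\sqrt\delta\,\|m_1\|+\tfrac12+\|m_2\|\le1.$$

Since $\Sigma_P(f)+\Sigma_Q(f)=2$, condition (3) holds with $\kappa=3$. Apply Proposition 5.2 to the modified pair. The bound (14) and the triangle inequality for $H$ finish the proof. ∎

## 6 Discussion

**The remainder is optimal.** Fix $L$. Prouhet's construction, rescaled, gives two sets of $2^L$ numbers in $[\frac14,\frac34]$ whose power sums agree through order $L$ and differ at order $L+1$. Let $h$ be a large multiple of $2^L$, and repeat the sets to obtain two lists of length $h$.

Take $\mathcal X=\{0,1,\dots,k\}$ and $n=kh$. For each $j\in[k]$, include the components $(1-\theta)\mathsf e_0+\theta\mathsf e_j$, with $\theta$ running over the first list for $\mathbb P$ and over the second for $\mathbb Q$. In the coordinates $z_j=f(j)-f(0)$ we have $\Sigma(f)\asymp h\sum_jz_j^2$ and $\delta\asymp1/h$. Also $m_1=\dots=m_L=0$, while

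$$m_{L+1}(f^{\otimes(L+1)})=c_Lh\sum_jz_j^{L+1},\qquad c_L\ne0.$$

Thus $\Phi_L=0$ and $\Phi_{L+1}\asymp_Lkh^{1-L}\asymp_Ln\delta^L$. The lower bound of Theorem 1.2, applied with $L+1$, gives $H^2\gtrsim_L\min\{1,n\delta^L\}$.

**Further questions.** We have not tracked the dependence of the constants on $L$. The upper bound therefore says nothing when $\delta$ tends to zero more slowly than every power of $n$, and it is natural to ask whether a growing number of moments covers that range. A second question is to identify the limit law of the log-likelihood ratio in the contiguous case of Theorem 1.3.

## Appendix: proofs for the examples

**Formula (2).** Define $\mathcal B:L^2_0(\rho)\to\mathbb R^{2n}$ by $(\mathcal Bf)_a=R_af/\sqrt{2n}$. Then $\mathcal B\mathcal B^*=A$, and $\Sigma$ is the quadratic form of $n(I-\mathcal B^*\mathcal B)$. The Gram matrix of the components in the dual norm is therefore $2\mathcal B(I-\mathcal B^*\mathcal B)^{-1}\mathcal B^*=\Gamma$. This gives (2).

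We also record the spectral gap bound of [HNW26a]. Let $b$ be the least Hellinger affinity between two components. By Cauchy–Schwarz, the doubly stochastic matrix with entries $A_{aa'}+\frac1{2n}$ has all entries at least $b^2/(2n)$. Hence $\|A\|_{\mathrm{op}}\le1-b^2$, and

$$\Sigma(f)\ge nb^2\rho(f^2).\tag{16}$$

**The graph example.** Here $\rho$ is uniform, and $\Sigma_P(f)=\frac14\sum_{uv\in G}(f(u)-f(v))^2$. Writing $|f|$ for the Euclidean norm, both $\Sigma_P(f)$ and $\Sigma_Q(f)$ lie between $d|f|^2/8$ and $d|f|^2/2$. So $\delta\le4/d$, and (3) holds with $\kappa=4$.

The tensor $m_\ell$ is a signed sum of $2^{-\ell}(\mathsf e_u+\mathsf e_v)^{\otimes\ell}$ over the $\Delta$ edges in the symmetric difference. Its entries at $(u,\dots,u)$ vanish by regularity, and every other entry comes from at most one edge. Hence $m_1=0$ and $\|m_\ell\|^2\le(8/d)^\ell\Delta$. The form $m_2$ is one quarter of the difference of the adjacency matrices, whose row sums vanish. Thus $\|m_2\|^2\asymp\Delta/d^2$, and $\Phi_L\asymp_L\Delta/d^2$ for $L\ge2$.

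For $L\ge3+1/\varepsilon$ we have $n\delta^L\le4^Ld^{-2}$, which is absorbed when $\Delta\ge1$. This proves (1). The contiguity claim follows from Theorem 1.3, since $\delta\le n^{-\varepsilon/3}$ for large $k$.

If instead every $Q_i$ equals $\rho$, then $-4m_2$ is $dI$ plus the adjacency matrix of $G$, restricted to $\mathcal F$. The same bounds on $\Sigma$ hold, so $\|m_2\|^2\gtrsim k$. Theorem 1.3(2) gives the singularity asserted in Section 2.

**Corollary 1.4.** For part 1, fix a component $R'$ and let $c=R'f$. Since $\rho f=0$,

$$R(f^2)\le2R((f-c)^2)+2\rho((f-c)^2)\le4\mathsf D\,\mathrm{Var}_{R'}f.$$

Averaging over $R'$ gives the claim.

For part 2, let $\bar f$ be the unweighted mean of $f$. Then

$$R(f^2)\le(\max f-\min f)^2\le2\sum_x(f(x)-\bar f)^2\le4\Sigma(f)/\sigma^2.$$

For part 3, let $\mu=\max\|\theta\|$, $\alpha=4(K+3)$ and $c_K=1/(2\alpha^2)$. By convexity, $\int(dR/d\rho)^s\,d\rho\le e^{2s(s-1)\mu^2}$ for $s\ge1$. Also $b^2\ge e^{-\mu^2}$. Taking $s=2$ and using (16) gives $\delta_0\le e^{5\mu^2}/n\le1$, which proves the lower bound.

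Let $B=\{\max_RdR/d\rho>n^{1/4}\}$. Markov's inequality with $s=\alpha$ gives $\rho(B)\le2n^{-K-1}$. Apply the replacement (15) with this set. It moves each mixture by $O(n^{-K})$ in total variation, increases no $\|m_\ell\|$, and decreases no affinity. The new likelihood ratios $dR^\circ/d\rho^\circ$ are at most $2n^{1/4}$. By (16), the new leverage is at most $2n^{-3/4}e^{\mu^2}\le2n^{-1/2}$. Theorem 1.2 with $L=2K+2$ gives the upper bound for $n\ge4$, and smaller $n$ are trivial. ∎
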